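Claude

*Autonomous unpublished manuscript*

TECHNICAL NOTE

# A Direct Proof of the Second-Order Sufficient Condition of Ben-Tal and Zowe

**Abstract.** In this note, we give a short direct proof of a theorem of Ben-Tal and Zowe: if a function on a finite-dimensional space is differentiable near a stationary point, its derivative is Lipschitz at that point, and its second directional derivative there is positive in every nonzero direction, then the point is a strict local minimizer. We attach a growth radius to each direction, show in one inequality that this radius is nonexpansive, and take its minimum.

**Key Words.** Second-order directional derivatives, sufficient optimality conditions, quadratic growth, nonsmooth optimization.

## 1. Directional Derivatives and Growth along Halflines

Throughout, $X\neq\{0\}$ is a real normed space with unit sphere $S$, and $f$ is a real function defined near $\bar x\in X$. Derivatives are measured in the dual norm. If $f$ is Fréchet-differentiable at $\bar x$, its second directional derivative (Refs. 1 and 2) is

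$$f''(\bar x;h):=\lim_{\lambda\to0^+}\lambda^{-2}\,[f(\bar x+\lambda h)-f(\bar x)-\lambda f'(\bar x)h]. \tag{1}$$

At a stationary point, $f''(\bar x;h)>0$ makes $f$ grow quadratically on an initial piece of the halfline with direction $h$. The length of this piece and the rate of growth both depend on $h$. Theorem 3.2 of Ben-Tal and Zowe (Ref. 1), the main result of their note, gives assumptions under which this is enough for minimality. It has been extended to other derivatives and function classes by Ginchev, Guerraggio, and Rocca (Ref. 3) and by Bednařík and Pastor (Ref. 4).

The earlier proofs known to us follow two routes. The first is indirect. One takes a sequence of points violating the claim, extracts a convergent subsequence of directions, compares the points with the limiting halfline, and shows that the error vanishes in the limit. This is the argument of Ref. 1 and of Ivanov (Ref. 5, Theorem 6.7).

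The second route passes through a derivative of Hadamard type, in which the direction varies together with $\lambda$. One proves that this derivative agrees with (1); see Ref. 6, Lemma 2, and the result of Jiménez and Novo quoted in Ref. 7, Remark 2.1. One then proves a sufficient condition for the Hadamard derivative, either indirectly (Ref. 6, Theorem 2) or by a finite covering of $S$ (Ref. 5, Theorem 3.5).

The proof in Section 2 measures the length and the rate by a single number $\rho(h)$. With this choice, the mean-value theorem says that $\rho$ is nonexpansive, and the theorem reduces to the fact that a positive continuous function on a compact set has a positive minimum. There is no subsequence to extract, no error term to take to the limit, no auxiliary derivative, and no covering to construct.

The comparison of neighboring halflines by the mean-value theorem and the use of compactness are already in Ref. 1. The stronger conclusion of quadratic growth is also known (Ref. 4). Our contribution is the function $\rho$ and the resulting shorter argument, which we have not seen elsewhere. It is modeled on the familiar proof of the Lebesgue number lemma by a nonexpansive radius function. Section 3 gives an extension and two counterexamples.

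## 2. The Sufficient Condition

The hypotheses below are those of Ref. 1, Theorem 3.2.

**Theorem 2.1.** Let $\dim X<\infty$ and $L,\varepsilon>0$. Assume that $f$ is Fréchet-differentiable at every $x$ with $\|x-\bar x\|\le\varepsilon$, and that at these points

$$\|f'(x)-f'(\bar x)\|\le L\|x-\bar x\|. \tag{2}$$

If

$$f'(\bar x)=0, \tag{3a}$$

and

$$f''(\bar x;h)>0,\qquad\text{for all } h\ne0, \tag{3b}$$

then $\bar x$ is a strict local minimizer of $f$. More precisely, there is $\delta>0$ such that

$$f(x)\ge f(\bar x)+L\delta\|x-\bar x\|^2,\qquad\text{whenever }\|x-\bar x\|<\delta. \tag{4}$$

**Proof.** We may take $\bar x=0$ and $f(0)=0$. For $h\in S$, let $\rho(h)$ be the largest $r\in[0,\varepsilon]$ for which

$$f(\lambda h)\ge Lr\lambda^2,\qquad\text{for all }\lambda\in(0,r). \tag{5}$$

A largest $r$ exists, since (5) holds for $r=0$ and is preserved under increasing limits of $r$. By (3), $\lambda^{-2}f(\lambda h)$ has a positive limit as $\lambda\to0^+$, so $\rho(h)>0$.

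Let $u,h\in S$ and $0<\lambda<\rho(h)$. The segment from $\lambda h$ to $\lambda u$ lies in the ball $\|x\|\le\lambda$, where $\|f'\|\le L\lambda$ by (2) and (3a). The mean-value theorem gives

$$f(\lambda u)\ \ge\ f(\lambda h)-L\lambda^2\|u-h\|\ \ge\ L\,(\rho(h)-\|u-h\|)\,\lambda^2. \tag{6}$$

By the definition of $\rho(u)$, it follows that

$$\rho(u)\ge\rho(h)-\|u-h\|. \tag{7}$$

Since $u$ and $h$ can be interchanged, $\rho$ is continuous. It therefore has a minimum $\delta>0$ on the compact set $S$. For $0<\|x\|<\delta$, inequality (5) with $h=x/\|x\|$, $\lambda=\|x\|$, and $r=\rho(h)$ yields $f(x)\ge L\delta\|x\|^2$. $\square$

The proof of (7) uses neither (3b) nor the finite dimension. The inequality also tells us how densely the directions must be sampled to establish minimality on a prescribed ball.

**Corollary 2.1.** Let $f$ be differentiable for $\|x-\bar x\|\le\varepsilon$ and satisfy (2) and (3a). Let $0\le\eta<r\le\varepsilon$, and let $H\subset S$ contain a point within distance $\eta$ of each point of $S$. If

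$$f(\bar x+\lambda h)\ge f(\bar x)+Lr\lambda^2,\qquad\text{for all }h\in H,\ \lambda\in(0,r),$$

then (4) holds with $\delta=r-\eta$.

**Proof.** We have $\rho\ge r$ on $H$. By (7), $\rho\ge r-\eta$ on $S$. $\square$

For $\dim X<\infty$ and $\eta>0$, the set $H$ can be taken finite.

## 3. An Extension and Counterexamples

The same proof works for other orders of growth and without differentiability. Write

$$Df(x;d):=\liminf_{\lambda\to0^+}\lambda^{-1}[f(x+\lambda d)-f(x)]$$

for the lower Dini derivative.

**Theorem 3.1.** Let $\dim X<\infty$, $p\ge1$, and $L,\varepsilon>0$. Assume that $f$ is real-valued and lower semicontinuous on the ball $\|x-\bar x\|<\varepsilon$, and that on this ball

$$Df(x;d)\le L\|x-\bar x\|^{p-1}\|d\|,\qquad\text{for all }d\in X, \tag{8}$$

where $0^0:=1$. If

$$\liminf_{\lambda\to0^+}\lambda^{-p}[f(\bar x+\lambda h)-f(\bar x)]>0,\qquad\text{for all }h\in S, \tag{9}$$

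then there is $\delta>0$ such that

$$f(x)\ge f(\bar x)+L\delta\|x-\bar x\|^p,\qquad\text{whenever }\|x-\bar x\|<\delta.$$

**Proof.** Take $\bar x=0$ and $f(0)=0$, and define $\rho$ by (5) with $\lambda^p$ in place of $\lambda^2$. By (9), $\rho$ is positive. Only the first inequality in (6) needs a new justification. We use Diewert's mean-value argument (Ref. 8).

For $u,h\in S$ and $0<\lambda<\varepsilon$, put $a=\lambda u$ and $b=\lambda h$. The function

$$\psi(s):=f(a+s(b-a))-s\,[f(b)-f(a)]$$

is lower semicontinuous on $[0,1]$, and $\psi(0)=\psi(1)$. Hence, it attains its minimum at some $s\in[0,1)$, where its lower right derivative is nonnegative. Together with (8), this gives

$$f(b)-f(a)\le Df(a+s(b-a);\,b-a)\le L\lambda^p\|u-h\|.$$

Thus, (6) holds with $\lambda^p$ in place of $\lambda^2$. This implies (7), and the minimum $\delta$ of $\rho$ on $S$ has the required property. $\square$

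For $p=1$, condition (8) holds for every function that is Lipschitz near $\bar x$. We recover the first-order condition of Ref. 1, Theorem 3.1, and its version for lower derivatives (Qi, Ref. 9). For $p=2$, condition (8) holds if $Df(\bar x;\cdot)=0$ and $f$ is $\ell$-stable at $\bar x$, that is,

$$|Df(x;d)-Df(\bar x;d)|\le L\|x-\bar x\|\,\|d\|,\qquad\text{for all }d\text{ and all }x\text{ near }\bar x.$$

We recover the sufficient condition of Ref. 4 for continuous $\ell$-stable functions.

We close with two examples showing how the proof of Theorem 2.1 breaks down when a hypothesis is weakened. In the first, (2) is replaced by a Hölder condition, and $\rho$ is no longer continuous. For earlier $C^1$ counterexamples, see Ginchev and Ivanov (Ref. 10) and Ref. 5, Example 6.8.

**Example 3.1.** Let $X=\mathbb R^2$ with the Euclidean norm, $\bar x=0$, and $0<\beta<1$. Choose a smooth function $\varphi$ that vanishes outside $[1,3]$ and has $\varphi(2)=1$. Put

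$$f(x):=\|x\|^2-2g(x),\qquad g(x):=\begin{cases}x_1^2\,\varphi(x_2/x_1^{1+\beta}),&\text{if }x_1>0,\\[2pt] 0,&\text{if }x_1\le0.\end{cases}$$

For $x_1>0$ and $s=x_2/x_1^{1+\beta}$,

$$\partial_1g=x_1[2\varphi(s)-(1+\beta)s\varphi'(s)],\qquad \partial_2g=x_1^{1-\beta}\varphi'(s).$$

Moreover, $g$ vanishes near each nonzero point of the $x_2$-axis, and $g(x)=O(\|x\|^2)$. Hence, $f$ is $C^1$, $f'(0)=0$, and $\|f'(x)\|=O(\|x\|^{1-\beta})$ as $x\to0$.

For each fixed $h$, we have $g(\lambda h)=0$ for all small $\lambda>0$. So $f''(0;h)=\|h\|^2$, and (3) holds. However,

$$f(t,2t^{1+\beta})=-t^2+4t^{2+2\beta}<0,\qquad\text{for small }t>0,$$

and the origin is not a local minimizer. For any choice of $L$ and $\varepsilon$, the function $\rho$ is positive at $(1,0)$ but tends to zero along the directions of the points $(t,2t^{1+\beta})$ as $t\to0^+$.

The second example is of a standard type. Here, $\rho$ is positive and nonexpansive, but $S$ is not compact.

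**Example 3.2.** Let $X=l_2$, $\bar x=0$, and

$$f(x):=\sum_{n\ge1}x_n^2/n-\|x\|^4.$$

Then (2) holds with $L=6$ and $\varepsilon=1$, and

$$f'(0)=0,\qquad f''(0;h)=\sum_{n\ge1}h_n^2/n>0,\quad\text{for }h\neq0.$$

For the coordinate vectors $e_n$, we have $f(2n^{-1/2}e_n)=-12/n^2<0$. Thus, $\rho(e_n)\to0$, and the origin is not a local minimizer.

## References

1. BEN-TAL, A., and ZOWE, J., *Directional Derivatives in Nonsmooth Optimization*, Journal of Optimization Theory and Applications, Vol. 47, pp. 483-490, 1985.
2. DEMYANOV, V. F., and PEVNYI, A. B., *Expansion with Respect to a Parameter of the Extremal Values of Game Problems*, USSR Computational Mathematics and Mathematical Physics, Vol. 14, pp. 33-45, 1974.
3. GINCHEV, I., GUERRAGGIO, A., and ROCCA, M., *From Scalar to Vector Optimization*, Applications of Mathematics, Vol. 51, pp. 5-36, 2006.
4. BEDNAŘÍK, D., and PASTOR, K., *On Second-Order Conditions in Unconstrained Optimization*, Mathematical Programming, Vol. 113, pp. 283-298, 2008.
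5. IVANOV, V. I., *Potentialities of Nonsmooth Optimization*, arXiv:1311.2367, 2013.
6. IVANOV, V. I., *Second-Order Optimality Conditions in Cone-Constrained Vector Optimization with Arbitrary Nondifferentiable Functions*, arXiv:1411.4382, 2014.
7. TUYEN, N. V., YAO, J. C., WEN, C. F., and XIAO, Y. B., *On Second-Order Sufficient Optimality Conditions for $C^1$ Vector Optimization Problems*, arXiv:1808.02202, 2018.
8. DIEWERT, W. E., *Alternative Characterizations of Six Kinds of Quasiconcavity in the Nondifferentiable Case with Applications to Nonsmooth Programming*, Generalized Concavity in Optimization and Economics, Edited by S. Schaible and W. T. Ziemba, Academic Press, New York, 1981.
9. QI, L., *On an Extended Lagrange Claim*, Journal of Optimization Theory and Applications, Vol. 108, pp. 685-688, 2001.
10. GINCHEV, I., and IVANOV, V. I., *Second-Order Optimality Conditions for Problems with $C^1$ Data*, Journal of Mathematical Analysis and Applications, Vol. 340, pp. 646-657, 2008.
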